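\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=2.5cm,nohead]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Lop}{\mathcal{L}}
\newcommand{\Dop}{\mathcal{D}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{A subgradient and an interior subgradient method with Gaussian noise\\ for DC and Lipschitz programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We analyze the subgradient method with added Gaussian noise, $x^{k+1}=x^k-\lambda(s^k+\sigma\xi^k)$, for $DC$ functions with two nonsmooth components and, more generally, for arbitrary Lipschitz functions on $\R^n$. Consider $L$-Lipschitz functions bounded below, unbiased gradient estimates of norm at most $L$, and $\sigma/L$ above an absolute constant. For $n\geq2$, the worst-case Goldstein stationarity attainable with small constant steps has exact order $L^3/\sigma^2$, so it improves as the noise grows. We deduce a polynomial iteration bound. With suitable stagewise parameters, almost surely on bounded runs, the values converge and all accumulation points are Clarke-critical. Under a more restrictive schedule, with random stage lengths, these points are directionally stationary if the objective is $DC$, and local minimizers if it is semialgebraic. This last result also holds for an entropic interior method on the nonnegative orthant, boundary included.
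\end{abstract}

\section{Introduction}\label{intro}

Differences of convex ($DC$) functions model many nonsmooth nonconvex problems, and the subgradient method is the simplest algorithm available for them. Sousa J\'unior \cite{Sousa} proposed an interior version of it for $f=g-h$, built on the proximal distances of \cite{AT}, with the aim of showing that all accumulation points are critical. That analysis assumes $\partial g$ to be a Lipschitz set-valued map, which forces $g$ to be differentiable. Without smoothness, the subgradient method has rates for weakly convex functions \cite{DD} and for semialgebraic functions \cite{CS}, and it has critical accumulation points under a chain rule and a Sard condition \cite{DDKL}. It can fail on general Lipschitz functions \cite{DanDru,RZ}. Even on semialgebraic functions, its stochastic version can be attracted to points that are not minimizers \cite{Li}, and positive results such as \cite{DDJ} assume regularity and genericity. Interior methods must also contend with spurious stationary points on the boundary \cite{CLS}.

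For general Lipschitz functions the usual target is a Goldstein $(\delta,\epsilon)$-stationary point. Deterministic methods need exponentially many queries to find one \cite{DY,Kor}, unless a nonconvexity modulus is bounded \cite{KL}. Randomized methods with an inner loop or with momentum need $O(\delta^{-1}\epsilon^{-3})$ queries \cite{CMO,ZLJSJ}. These results leave open what the plain iteration can do.

Our goal is to show that the plain iteration needs no structure beyond Lipschitz continuity, provided that it is noisy enough. We add to each subgradient a Gaussian vector with standard deviation $\sigma$ per coordinate, and prove the following.
\begin{itemize}
\item Let $f$ be $L$-Lipschitz with initial gap at most $\Gamma$, let the gradient estimates be unbiased and bounded by $L$, and let $\epsilon/L$ be small. For $\sigma^2\asymp L^3/\epsilon$ and a suitable constant step, a random iterate is $(\delta,\epsilon)$-stationary with probability $3/4$ after $O\big(nL^3\epsilon^{-3}[\Gamma/(\delta\epsilon)+\log(nL/\epsilon)]\big)$ iterations (Theorem~\ref{upper}).
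\item For $n\geq2$ and $\Gamma/(L\delta)$ above an absolute constant, this much noise is necessary, and no constant parameters improve the iteration bound by more than a factor $O(\log n)$ (Theorem~\ref{lower}).
\item For every locally Lipschitz $f$ and suitable stagewise parameters, almost surely on bounded runs, all accumulation points are Clarke-critical. Under a more restrictive schedule they satisfy $\partial h(\bar x)\subset\partial g(\bar x)$ if $f=g-h$, and are local minimizers if $f$ is semialgebraic. The constrained form of these last conclusions holds for the entropic interior method on $\R^n_+$ (Theorem~\ref{asym}).
\end{itemize}

The noisy iteration is the stochastic gradient Langevin algorithm \cite{GM,WT}. The closest nonconvex guarantees that we know assume Lipschitz or H\"older gradients \cite{BCESZ}, or smooth the objective first \cite{ZLC}. For bounded measurable drifts, the Euler scheme is known to converge to the diffusion on bounded time intervals \cite{BJ}. Our main tool, Proposition~\ref{key}, is a descent inequality valid on any time horizon, whose error rate $L^6/\sigma^4$ does not depend on the dimension. It is not a consequence of randomized smoothing: the noise accumulates, and each step is as long as the smoothing radius. We show instead that the iteration is nearly reversible, and that the two leading sources of irreversible drift cancel.

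Section~\ref{sec1} collects the definitions and three lemmas. Section~\ref{sec2} describes the two algorithms and contains the main results with their proofs. Section~\ref{sec3} closes with some comments.

\section{Preliminary}\label{sec1}

We write $|\cdot|$ for the Euclidean norm of vectors and tensors, and $B(x,r)$ for the closed ball. Unless stated otherwise, $C$ and $c$ are positive absolute constants, independent of $n$, that may change from line to line. For a locally Lipschitz $f:\R^n\to\R$, we denote by $f^\circ$ and $\partial^\circ f$ Clarke's directional derivative and subdifferential \cite{Clarke}. A $DC$ function is a difference $f=g-h$ of convex functions $g,h:\R^n\to\R$.

\begin{definition}\label{def1}
Let $D$ be closed and convex. A point $\bar x\in D$ is \emph{Clarke-critical} in $D$ if $f^\circ(\bar x;y-\bar x)\geq0$ for all $y\in D$. A point $x\in\R^n$ is \emph{$(\delta,\epsilon)$-stationary} if
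$$
\rho_\delta(x):=\operatorname{dist}\Big(0,\ \operatorname{conv}\bigcup_{y\in B(x,\delta)}\partial^\circ f(y)\Big)\leq\epsilon .
$$
\end{definition}

We will also reach the following stronger property.

\begin{definition}\label{def2}
A point $\bar x\in D$ is a \emph{bottom point} of $f$ in $D$ if $f$ is constant on every bounded connected subset of $\{x\in D:f(x)\leq f(\bar x)\}$ that contains $\bar x$.
\end{definition}

\begin{remark}\label{rem1}
Let $\bar x$ be a bottom point and $y\in D$. Testing with short segments gives
$$
\limsup_{t\downarrow0}\ t^{-1}\big[f(\bar x+t(y-\bar x))-f(\bar x)\big]\geq0,
$$
so $\bar x$ is Clarke-critical in $D$. If $f=g-h$ and $w\in\partial h(\bar x)$, then $g'(\bar x;y-\bar x)\geq h'(\bar x;y-\bar x)\geq\langle w,y-\bar x\rangle$. Hence $\bar x$ minimizes $g-\langle w,\cdot\rangle$ on $D$. This is directional stationarity:
\begin{equation}\label{dstat}
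\partial h(\bar x)\subset\partial g(\bar x)+N_D(\bar x),
\end{equation}
where $N_D$ is the normal cone. If $f$ and $D$ are semialgebraic, then $\bar x$ is a local minimizer in $D$. Otherwise the curve selection lemma would give an arc in $D\cap\{f<f(\bar x)\}$ ending at $\bar x$.
\end{remark}

Our interior method uses the entropic proximal distance of \cite{AT} on $\R^n_{++}$,
\begin{equation}\label{KL}
d(z,x)=\sum_{i=1}^n\big(z_i\log(z_i/x_i)-z_i+x_i\big).
\end{equation}

The lower bounds use the following form of the Dubins--Savage inequality.

\begin{lemma}[see \cite{DS}]\label{DS}
Let $\{S_k\}$ be an adapted process whose increments have conditional mean at least $a>0$ and conditional variance at most $v$. Then $\Prob(\inf_k a(S_k-S_0)<-t)\leq v/t$ for all $t>0$.
\end{lemma}

In the remaining two lemmas, $\varphi:\R^n\to\R$ is bounded and $\eta$-Lipschitz, and $b=\nabla\varphi$. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of the complex space $L^2(e^{-2\varphi}dx)$, and $\|\cdot\|_0$ for the norm of $L^2(dx)$. The two spaces coincide as sets, and no constant will depend on $\sup|\varphi|$. Put
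$$
Z=-\tfrac12\Delta,\qquad P_t=e^{-tZ},\qquad \Lop=Z+b\cdot\nabla .
$$
Functions of $Z$ are Fourier multipliers, and $P_1v(x)=\E v(x+\xi)$ for a standard Gaussian vector $\xi$. Integration by parts gives $(\Lop v,v)=\frac12\|\nabla v\|^2$ for $v\in H^2$. Let $\Sigma=\{\tau\in\mathbb C:\re\tau\geq|\im\tau|-1\}$. The next lemma is a version of Davies' method of exponential weights \cite{Davies}.

\begin{lemma}\label{mult}
There is an absolute constant $\eta_0>0$ such that the following hold for $\eta\leq\eta_0$.
\begin{description}
\item[\rm(i)] If $\psi$ is holomorphic near $\Sigma$ and $|\psi(\tau)|\leq1/(1+|\tau|)$ on $\Sigma$, then
$$
\|\psi(Z)v\|+\|\nabla\psi(Z)v\|\leq C\|v\|,\qquad
\|e^{-\varphi}\nabla\psi(Z)(e^{\varphi}v)-\nabla\psi(Z)v\|_0\leq C\eta\|v\|_0 .
$$
\item[\rm(ii)] $\|P_1v\|\leq C\|v\|$, and $\|\nabla^jP_1v\|\leq(Cj)^{j/2}\|v\|$ for $j\geq1$.
\item[\rm(iii)] $\|\nabla^2v\|+\|\Delta v\|\leq C(\|\Lop v\|+\eta\|\nabla v\|)$ for $v\in H^2$.
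\end{description}
\end{lemma}
\begin{proof}
Let $\tau\in\partial\Sigma$ and $y=(Z-\tau)^{-1}v$. Then $\frac12\|\nabla y\|^2-\tau\|y\|^2=(v+b\cdot\nabla y,y)$. Since $|\arg\tau|\geq\pi/4$, the left side has modulus at least $c(\|\nabla y\|^2+|\tau|\|y\|^2)$. As $|\tau|\geq1/\sqrt2$ and $\eta$ is small, we get
$$
|\tau|\,\|y\|+|\tau|^{1/2}\|\nabla y\|\leq C\|v\|.
$$
Cauchy's formula along $\partial\Sigma$ gives the first inequality in (i). Applying it with $(\re\theta)\varphi$ in place of $\varphi$ shows that the entire family $\theta\mapsto e^{-\theta\varphi}\nabla\psi(Z)e^{\theta\varphi}$ has norm at most $C$ on $L^2(dx)$ for $|\theta|\leq\eta_0/\eta$. The second inequality follows from the Schwarz lemma.

Cauchy's formula also gives $\|P_1v\|\leq C\|v\|$ and $\|\nabla P_tv\|\leq Ct^{-1/2}\|v\|$ for $t\leq1$. Since $\nabla^jP_1=(\nabla P_{1/j})^j$, we obtain (ii).

In (iii), the bound on $\Delta v$ is immediate. For real $v\in C_c^\infty$, integrate the identity
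$|\nabla^2v|^2-(\Delta v)^2=\dv(\nabla^2v\,\nabla v-\Delta v\,\nabla v)$
against $e^{-2\varphi}$. This gives $\|\nabla^2v\|\leq\|\Delta v\|+2\eta\|\nabla v\|$, and (iii) follows by density.
\end{proof}

The discretization error will be described by the function
$$
m(y)=\frac1y-\frac1{e^y-1},
$$
which is holomorphic except at the nonzero multiples of $2\pi i$. The obvious bound for the integral below is $C\eta^2\|A\|_0\|G\|_0$. Because $b$ is a gradient, a derivative can be moved onto $A$ or $G$.

\begin{lemma}\label{cancel}
For every function $A\in H^1$ and every vector field $G\in H^1$,
$$
\Big|\int A\;b\cdot\nabla m(Z)(b\cdot G)\,dx\Big|\leq C\eta^2\mathcal N,\qquad
\mathcal N:=\|\nabla A\|_0\|G\|_0+\|A\|_0\big(\|\nabla G\|_0+\|\dv G\|_0\big).
$$
\end{lemma}
\begin{proof}
Both $m(Z)$ and $\nabla m(Z)$ are bounded on $L^2(dx)$. By bilinearity and approximation, we may assume that $A,G\in C_c^\infty$ are real and that $\varphi$ is smooth. Since $\partial_ib_l=\partial_lb_i$,
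$$
\partial_i(b\cdot G)=\dv(b_iG)-b_i\dv G+b\cdot\partial_iG .
$$
The last two terms contribute at most $C\eta^2\mathcal N$. To treat the first, write $m(y)=\int_0^\infty e^{-ty}dt-\sum_{k\geq1}e^{-ky}$ for $y>0$. The error formula of the trapezoidal rule gives, with $\{t\}$ the fractional part of $t$,
$$
m(Z)=\int_0^1P_t\,dt-\frac12P_1-\frac12\int_1^\infty\{t\}(1-\{t\})\,(tZ)^2P_t\,\frac{dt}{t^2}.
$$
It therefore suffices to show that $I=\sum_i\int Ab_i\,(tZ)^jP_t\dv(b_iG)\,dx$ satisfies $|I|\leq C\eta^2\mathcal N$ for $j\in\{0,2\}$, $t>0$, and any smooth field with $|b|\leq\eta$. This statement is invariant under dilations, so we take $t=2$. Then $(2Z)^jP_2=\Dop^*\Dop$ with $\Dop=\nabla^jP_1$, and
$$
I=\sum_l\int\langle\Dop(Ab),\partial_l\Dop(G_lb)\rangle\,dx .
$$

Bessel's inequality for Hermite polynomials states that $|\nabla^pP_1v|^2\leq p!\,P_1(|v|^2)$ pointwise. Hence the tensor field $\beta=\Dop b$ satisfies $|\beta|+|\nabla\beta|\leq C\eta$. For a scalar function $v$, let $R(v)=\Dop(vb)-v\beta$. Applying Bessel's inequality to $(v-v(x))b$ at the point $x$ gives $|R(v)(x)|^2\leq2\eta^2\,\E|v(x+\xi)-v(x)|^2$. By Plancherel's theorem,
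$$
\|R(v)\|_0\leq C\eta\min\{\|v\|_0,\|\nabla v\|_0\}.
$$
Now split
$$
I=\int\Big\langle R(A),\sum_l\partial_l\Dop(G_lb)\Big\rangle
-\sum_l\int\langle\partial_l(A\beta),R(G_l)\rangle
+\sum_l\int\langle A\beta,\partial_l(G_l\beta)\rangle .
$$
By Plancherel's theorem, the first term has modulus at most $C\eta^2\|\nabla A\|_0\|G\|_0$. The second has modulus at most $C\eta^2(\|\nabla A\|_0\|G\|_0+\|A\|_0\|\nabla G\|_0)$. The third equals $\frac12\int(A\dv G-\nabla A\cdot G)|\beta|^2dx$. So each is bounded by $C\eta^2\mathcal N$.
\end{proof}

\section{On the algorithms and convergence analysis}\label{sec2}

From now on $f:\R^n\to\R$ is locally Lipschitz. An \emph{oracle} is a Borel family of probability measures $\nu_x$ on $\R^n$ whose supports are uniformly bounded for $x$ in bounded sets. It is \emph{$L$-bounded} if all supports lie in $B(0,L)$. It is \emph{unbiased} if $\nu_x$ has mean $\nabla f(x)$ for almost every $x$. Below, $s^k$ has law $\nu_{x^k}$ given the past, and $\xi^k$ is a standard Gaussian vector independent of $s^k$ and of the past. The parameters $\lambda>0$ and $\sigma\geq0$ may change between iterations.

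\medskip
\textbf{Algorithm 1:}\\
Choose $x^0\in\R^n$ and set
$$
x^{k+1}=x^k-\lambda(s^k+\sigma\xi^k).
$$

\textbf{Algorithm 2:}\\
Choose $x^0\in\R^n_{++}$ and, with $d$ as in \eqref{KL}, set
$$
y^k=\operatorname{argmin}\{\lambda\langle s^k,z\rangle+d(z,x^k)\mid z\in\R^n_{++}\},\qquad
x_i^{k+1}=\Big(\sqrt{y_i^k}-\tfrac12\lambda\sigma\xi_i^k\Big)^2 .
$$

\begin{remark}
In Algorithm 2 we have $y_i^k=x_i^ke^{-\lambda s_i^k}$, and $x^k\in\R^n_{++}$ almost surely. If $f=g-h$, then $s^k=v(x^k)-w(x^k)$ is unbiased for any Borel selections $v\in\partial g$ and $w\in\partial h$. With this choice and $\sigma=0$, both algorithms are instances of \cite[Algorithm 1]{Sousa}.
\end{remark}

We call $T=\lambda\sigma^2$ the temperature, and put $d\omega=e^{-2f/T}dx$. All our positive results rest on the following descent inequality.

\begin{proposition}\label{key}
There is an absolute constant $C_0\geq1$ with the following property. Let $f$ be bounded and $L$-Lipschitz. Run Algorithm 1 with constant $\lambda$ and $\sigma\geq C_0L$, and with an $L$-bounded oracle whose mean is within $L^3/\sigma^2$ of $\nabla f$ almost everywhere. Let a Borel function $\Psi:\R^n\to[0,L^4/\sigma^2]$ and a number $\kappa\geq0$ satisfy
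\begin{equation}\label{hardy}
\int\Psi|v|^2d\omega\leq\frac{T^2}{16}\int|\nabla v|^2d\omega+\kappa\int|v|^2d\omega,\qquad v\in H^1 .
\end{equation}
Put $Y_N=f(x^N)-f(x^0)+\lambda\sum_{k<N}\Psi(x^k)$. Then, for all $x^0\in\R^n$ and $N\geq1$,
\begin{equation}\label{descent}
\E Y_N\leq2T\log\E e^{Y_N/(2T)}\leq CnT\log(2N)+C\lambda N\Big(\kappa+\frac{L^6}{\sigma^4}\Big).
\end{equation}
\end{proposition}
\begin{proof}
\emph{Step 1: scaling.} Put $\eta=L/\sigma$, $\varphi(x)=f(\lambda\sigma x)/T$, $W(x)=\Psi(\lambda\sigma x)/\sigma^2$ and $\gamma=\min\{\kappa/\sigma^2,\eta^4\}$. Divide $x^k$ by $\lambda\sigma$ and $s^k$ by $\sigma$, keeping their names. Then $x^{k+1}=x^k-s^k-\xi^k$ with $|s^k|\leq\eta$. The function $\varphi$ is $\eta$-Lipschitz, and the mean of the oracle is within $\eta^3$ of $b=\nabla\varphi$ almost everywhere. Moreover,
\begin{equation}\label{hardy2}
0\leq W\leq\eta^4,\qquad \|\sqrt W v\|^2\leq\tfrac1{16}\|\nabla v\|^2+\gamma\|v\|^2 .
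\end{equation}
We take $C_0$ large, so that $\eta$ is as small as needed. Define the Feynman--Kac operator
$$
Kw(x)=e^{W(x)}\int P_1w(x-s)\,\nu_x(ds).
$$
The function $P_1w$ is entire, so $K$ is bounded by Taylor's formula and Lemma~\ref{mult}(ii). We will prove
\begin{equation}\label{power}
\|K^N\|\leq CNe^{CN(\gamma+\eta^6)},\qquad N\geq1 .
\end{equation}

\emph{Step 2: the resolvent equation.} Let $\re\mu>0$, $|\im\mu|\leq\pi$ and $w\in L^2$. Put
$$
q=e^\mu w-Kw,\quad u=P_1w,\quad F=e^\mu w-u,\quad M=m(\mu+Z),\quad U=u+MF,
$$
and let $\psi(y)=y/(e^y-1)$. Since $u=(e^{\mu+Z}-1)^{-1}F$, we have $U\in H^2$ and
\begin{equation}\label{eqs}
(\mu+Z)U=F,\qquad(\mu+Z)u=\psi(\mu+Z)F .
\end{equation}
For $\tau\in\Sigma$, the point $y=\mu+\tau$ satisfies $\re y\geq-1$ and $|\im y|\leq\re y+1+\pi$. This region avoids the poles of $m$ and $\psi$. Hence $|m(\mu+\tau)|+|\psi(\mu+\tau)|\leq C/(1+|\tau|)$, uniformly in $\mu$, and Lemma~\ref{mult}(i) applies to both multipliers. In particular,
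\begin{equation}\label{close}
\|U-u\|+\|\nabla(U-u)\|\leq C\|F\| .
\end{equation}
Apply the identity $\|(\mu+\Lop)v\|^2=|\mu|^2\|v\|^2+\re\mu\,\|\nabla v\|^2+\|\Lop v\|^2$ to $U$ and to $u$. With \eqref{eqs}, \eqref{close} and Lemma~\ref{mult}(iii), it yields
\begin{equation}\label{reg}
|\mu|\,\|U\|+\|\nabla^2u\|+\|\Delta u\|\leq C(\|F\|+\eta\|\nabla u\|).
\end{equation}

Since $u=e^{-\mu}P_1(u+F)$, Lemma~\ref{mult}(ii) gives $\|\nabla^ju\|\leq(Cj)^{j/2}(\|\nabla^2u\|+\|F\|)$ for $j\geq2$. By Taylor's formula, $\int u(x-s)\nu_x(ds)=u-b\cdot\nabla u+r_0$, where
$$
\|r_0\|\leq\eta^3\|\nabla u\|+\sum_{j\geq2}\frac{\eta^j}{j!}\|\nabla^ju\|\leq C\eta^3\|\nabla u\|+C\eta^2\|F\| .
$$
Let $V=e^W-1$, so that $0\leq V\leq2W$. From $F=Kw-u+q$ we obtain
\begin{equation}\label{F}
F=-b\cdot\nabla u+Vu+r,\qquad r=e^Wr_0-V\,b\cdot\nabla u+q .
\end{equation}
Put $X=(\|\nabla u\|^2+16\gamma\|u\|^2)^{1/2}$ and $Q=\|q\|$. By \eqref{hardy2}, $(Vu,u)\leq X^2/8$ and $\|Vu\|\leq\eta^2X$. Taking norms in \eqref{F}, absorbing the term $C\eta^2\|F\|$, and using \eqref{reg}, we get
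\begin{equation}\label{small}
\|F\|+|\mu|\,\|U\|+\|\nabla^2u\|+\|\Delta u\|\leq C(\eta X+Q),\qquad\|r\|\leq C(\eta^3X+Q).
\end{equation}

\emph{Step 3: the energy estimate.} By \eqref{eqs} and \eqref{F}, the term of first order in $b$ drops out of the equation for $U$:
\begin{equation}\label{eqU}
(\mu+\Lop)U=Vu+r+b\cdot\nabla M(Vu+r)-b\cdot\nabla M(b\cdot\nabla u).
\end{equation}
We take the inner product with $U$. By \eqref{close} and \eqref{small}, $|(Vu,U)|\leq X^2/8+C\eta^2X(\eta X+Q)$. The next two terms contribute at most $C(\eta^3X+Q)\|U\|$. For the last one, put $A=e^{-\varphi}\overline U$ and $G=e^{-\varphi}\nabla u$. Then
$$
(b\cdot\nabla M(b\cdot\nabla u),U)=\int A\;b\cdot\big[e^{-\varphi}\nabla Me^{\varphi}\big](b\cdot G)\,dx .
$$
On $L^2(dx)$, the operator in brackets differs from $\nabla m(Z)$ by at most $C(\eta+|\mu|)$. This follows from Lemma~\ref{mult}(i) and the Cauchy estimate $|m(\mu+y)-m(y)|\leq C|\mu|/(1+y)$ for $y\geq0$. By Lemma~\ref{cancel}, the integral has modulus at most
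$$
C\eta^2\Big[(\eta+|\mu|)\|U\|\|\nabla u\|+\|\nabla U\|\|\nabla u\|+\|U\|\big(\|\nabla^2u\|+\|\Delta u\|\big)\Big].
$$
Using \eqref{close} and \eqref{small} again, we conclude from \eqref{eqU} that
$$
\re\mu\,\|U\|^2+\tfrac12\|\nabla U\|^2\leq\big(\tfrac18+C\eta^2\big)X^2+C\eta^3X\|U\|+CQ(X+\|U\|).
$$
The same two estimates give $X^2\leq2\|\nabla U\|^2+32\gamma\|U\|^2+C(\eta^2X^2+Q^2)$. So, by Young's inequality, there is an absolute constant $C'$ with
$$
(\re\mu-8\gamma-C'\eta^6)\|U\|^2+\tfrac1{16}X^2\leq CQ(\|U\|+Q).
$$
Let $\mu_0=8\gamma+C'\eta^6+1/N$. If $\re\mu\geq\mu_0$, then $\|U\|+X\leq CNQ$, and hence $\|w\|\leq\|u\|+\|F\|\leq CNQ$. In other words,
$$
\|w\|\leq CN\|(\zeta-K)w\|\qquad\text{whenever }|\zeta|\geq e^{\mu_0}.
$$
Spectral values of maximal modulus are approximate eigenvalues, so the spectral radius of $K$ is less than $e^{\mu_0}$. Cauchy's formula on the circle $|\zeta|=e^{\mu_0}$ now proves \eqref{power}.

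\emph{Step 4: return to the iterates.} The Cauchy--Schwarz inequality and the bound $2\varphi(y)\leq2\varphi(a)+2\eta^2+|y-a|^2/2$ give $|P_1v(a)|\leq2e^{\varphi(a)}\|v\|$. Therefore $|Kv(x)|\leq Ce^{\varphi(x)}\|v\|$ at every point $x$. Take $w=e^{\varphi-H}$ with $H(y)=|y-x^0|^2/(8N^2)$, so that $\|w\|^2=(4\pi N^2)^{n/2}$. By the Markov property and \eqref{power},
$$
\E e^{Y_N/T-H(x^N)}=e^{-\varphi(x^0)}K^Nw(x^0)\leq C\|K^{N-1}w\|\leq(2N)^{Cn}e^{CN(\gamma+\eta^6)} .
$$
Also, $H(x^N)\leq\eta^2/4+|\sum_{k<N}\xi^k|^2/(4N^2)$, so $\E e^{H(x^N)}\leq C2^{n/2}$. The second inequality in \eqref{descent} follows from the Cauchy--Schwarz inequality, since $T(\gamma+\eta^6)\leq\lambda(\kappa+L^6/\sigma^4)$. The first is Jensen's inequality.
\end{proof}

We verify \eqref{hardy} for two sets of undesirable points. Part (i) below is close to the vector field criterion of \cite{ZLC}, and part (ii) uses the path method of \cite{HS}.

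\begin{lemma}\label{sets}
Let $f$ be bounded and $L$-Lipschitz, and let $v\in H^1$.
\begin{description}
\item[\rm(i)] For $S=\{x:\rho_\delta(x)>\epsilon\}$,
$$
\epsilon^2\int_S|v|^2d\omega\leq T^2\int|\nabla v|^2d\omega+\frac{Cn^2T^2}{\delta^2}\int|v|^2d\omega .
$$
\item[\rm(ii)] Let $\Omega$ be an open ball and $T\leq1$. Let $S_T$ be the set of those $x\in\Omega$ that are joined, by a path in $\Omega\cap\{f<f(x)+T\}$, to a point where $f<f(x)-\sqrt T$. There is a constant $C_\Omega$, depending only on $n$, $L$ and $\Omega$, such that
$$
\int_{S_T}|v|^2d\omega\leq C_\Omega T^{-2n}\Big(T^2\int|\nabla v|^2d\omega+e^{-2/\sqrt T}\int|v|^2d\omega\Big).
$$
\end{description}
\end{lemma}
\begin{proof}
Both sets are open, and we may take $v$ real. For (i), let $\chi$ be the positive multiple of $(1-2|x|/\delta)_+$ with $\int\chi^2dx=1$. Then $\int|\nabla\chi|^2dx=2(n+1)(n+2)/\delta^2$. Put $v_a=v\chi(\cdot-a)$. If $B(a,\delta/2)$ meets $S$, separation gives a unit vector $e$ with $\partial_ef\geq\epsilon$ almost everywhere on this ball. Hence
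$$
\epsilon\int v_a^2\,d\omega\leq\int v_a^2\,\partial_ef\,d\omega=T\int v_a\,\partial_ev_a\,d\omega .
$$
It follows that $\epsilon^2\int_Sv_a^2d\omega\leq T^2\int|\nabla v_a|^2d\omega$ for every $a\in\R^n$. Integrating in $a$ proves (i), because $\int\chi\nabla\chi\,dx=0$.

In (ii), constants may depend on $n$, $L$ and $\Omega$. Tile $\R^n$ by cubes of side $T$; at most $CT^{-n}$ of them meet $\Omega$. Let a cube $Q_0$ contain a point $x\in S_T$. There is a chain of distinct, successively touching cubes $Q_0,\dots,Q_l$ that meet $\Omega$, with $f\leq f(x)+CT$ on each tripled cube $3Q_i$ and $f\leq f(x)-\sqrt T+CT$ on $Q_l$. Comparing consecutive averages by Poincar\'e's inequality gives
$$
\int_{Q_0}v^2dx\leq2\int_{Q_l}v^2dx+C(l+1)T^2\sum_{i=0}^l\int_{3Q_i}|\nabla v|^2dx .
$$
Multiply by $e^{-2f(x)/T}$. As the cubes $3Q_i$ have bounded overlap,
$$
\int_{Q_0}v^2d\omega\leq Ce^{-2/\sqrt T}\int v^2d\omega+CT^{2-n}\int|\nabla v|^2d\omega .
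$$
Summing over $Q_0$ proves (ii).
\end{proof}

\begin{theorem}\label{upper}
Let $f$ be $L$-Lipschitz with $f(x^0)-\inf f\leq\Gamma$. Run Algorithm 1 with an unbiased $L$-bounded oracle and with constant $\lambda$ and $\sigma\geq C_0L$. For $\delta>0$ and $0<\epsilon\leq L^2/\sigma$,
\begin{equation}\label{rate}
\frac1N\sum_{k<N}\Prob\big(\rho_\delta(x^k)>\epsilon\big)\leq\frac C{\epsilon^2}\Big(\frac{\Gamma+nT\log(2N)}{\lambda N}+\frac{n^2T^2}{\delta^2}+\frac{L^6}{\sigma^4}\Big).
\end{equation}
In particular, there are absolute constants $C_1,C_2$ such that the left side is at most $1/4$ whenever $\epsilon\leq L/C_1$ and
$$
\sigma^2=\frac{C_1L^3}{\epsilon},\qquad\lambda=\frac{\delta\epsilon^2}{C_1^2nL^3},\qquad N\geq C_2\frac{nL^3}{\epsilon^3}\Big(\frac{\Gamma}{\delta\epsilon}+\log\frac{nL}{\epsilon}\Big).
$$
\end{theorem}
\begin{proof}
Suppose first that $f$ is bounded. By Lemma~\ref{sets}(i), Proposition~\ref{key} applies with $\Psi=\frac{\epsilon^2}{16}\mathbf 1_S$ and $\kappa=Cn^2T^2/\delta^2$, and it gives \eqref{rate}. In general, replace $f$ by $\min\{f,R\}$ and let the oracle return $0$ on $\{f\geq R\}$. As $R\to\infty$, the first $N$ iterates and their values of $\rho_\delta$ are unchanged with probability tending to one. The last assertion follows by substitution, since $T=\delta\epsilon/(C_1n)$.
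\end{proof}

Thus, when $\sigma/L$ is large, small steps attain the accuracy $\epsilon=CL^3/\sigma^2$. We now show that this order is exact. The obstruction is a ratchet effect, as in Brownian motors \cite{Reimann}: an asymmetric periodic ripple drives the iterates uphill.

\begin{theorem}\label{lower}
Let $n\geq2$ and $L,\delta>0$. Run Algorithm 1 with constant $\lambda>0$ and $\sigma\geq0$, and with $s^k=\nabla f(x^k)$ wherever the gradient exists.
\begin{description}
\item[\rm(i)] There are an $L$-Lipschitz $DC$ function $f$, depending on the parameters, and a point $x^0$ with $f(x^0)-\inf f\leq C(T+\lambda L^2+L\delta)$, such that with probability at least $1/2$,
$$
\rho_\delta(x^k)\geq c\min\{L,L^3/\sigma^2\}\qquad\text{for all }k.
$$
\item[\rm(ii)] Let $\epsilon\leq cL$ and $\Gamma\geq CL\delta$. Suppose that the left side of \eqref{rate} is at most $1/4$ for all $L$-Lipschitz $DC$ functions and initial points with $f(x^0)-\inf f\leq\Gamma$. Then
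$$
\sigma^2\geq c\,\frac{L^3}{\epsilon}\qquad\text{and}\qquad N\geq c\,\frac{n\Gamma L^3}{\delta\epsilon^4}.
$$
\end{description}
\end{theorem}
\begin{proof}
We begin with (i). For a number $\ell>0$, consider
$$
f_0(x)=\lambda\ell^2\varphi\big(x/(\lambda\ell)\big),\qquad\varphi(x)=\phi(x_1)+a(x_1+x_2),
$$
with $\phi$ periodic. After division by $\lambda\ell$, the iterates for $f_0$ satisfy $x^{k+1}=x^k-\nabla\varphi(x^k)-(\sigma/\ell)\xi^k$. Start at $x^0=0$. In each of two cases we find a process $S_k$ with $|\varphi(x^k)-aS_k|\leq C$, whose increments have conditional mean at least $a$ and conditional variance at most $C$.

Suppose that $\sigma\leq L/32$. Take $\ell=L/2$ and $a=1/16$. Let $[t]=\lfloor t+1/2\rfloor$. Put $J(t)=[t]+1$ if $|t-[t]|<1/4$, and $J(t)=[t]-1$ otherwise. The periodic function $t-J(t)$ has mean zero and modulus at most $3/2$, and we take it as $\phi'$. Then
$$
J(x_1^{k+1})=J(x_1^k)+J\big(-a-(\sigma/\ell)\xi_1^k\big).
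$$
The last term equals $1$ if $|\xi_1^k|<3$, and its modulus never exceeds $2+|\xi_1^k|/16$. So its mean is at least $0.9$, and $S_k=J(x_1^k)+x_2^k$ has the required properties.

Suppose that $\sigma>L/32$. Take $\ell=\sigma$, $\eta=\eta_1L/\sigma$ with a small absolute constant $\eta_1$, $a=\eta^3/40$, and $\phi'=\eta\beta$ with $\beta(t)=\cos t+\cos2t$. On trigonometric polynomials of mean zero, $\mathcal M=P_1(1-P_1)^{-1}$ is symmetric and multiplies frequency $j$ by $\theta_j=1/(e^{j^2/2}-1)$. Let $p=\mathcal M\beta'=-\theta_1\sin t-2\theta_2\sin2t$. The product $\beta p$ is odd, so it has mean zero. Choose trigonometric polynomials $\chi_1,\chi_2,\chi_3$ with
$$
(P_1-1)\chi_1=\beta,\qquad(P_1-1)\chi_2=-\beta p,\qquad(P_1-1)\chi_3=\beta\,\mathcal M(\beta p)'+\tfrac12\beta^2p'+c_* .
$$
The last equation is solvable for
$$
c_*=\frac1{2\pi}\int_0^{2\pi}\big(\beta p^2-\tfrac12\beta^2p'\big)dt=-\frac{\theta_1^2}4+\theta_1\theta_2+\frac{\theta_1}4+\frac{\theta_2}2 .
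$$
Since $\theta_1=1.5414\ldots$ and $\theta_2=0.1565\ldots$, we have $c_*>0.1$. Put $\chi=\eta\chi_1+\eta^2\chi_2+\eta^3\chi_3$ and $S_k=x_1^k+x_2^k+\chi(x_1^k)$. Given $x_1^k=t$, Taylor's formula shows that the mean increment is
$$
-\eta\beta(t)-2a+P_1\chi(t-\eta\beta(t)-a)-\chi(t)=c_*\eta^3-2a+O(\eta^4)\geq a .
$$
The other two properties are clear.

In both cases $f_0$ is $L$-Lipschitz, and it is $DC$ because $\phi'$ has locally bounded variation. Also, $\partial_2f_0=\ell a\geq c\min\{L,L^3/\sigma^2\}$. By Lemma~\ref{DS}, there is an absolute constant $C'$ such that, with probability at least $1/2$, $f_0\geq-C'\lambda\ell^2$ at all the iterates. Let $f=\max\{f_0,-C'\lambda\ell^2-2L\delta\}$. On that event $f=f_0$ within distance $2\delta$ of every iterate, and (i) follows.

Now we prove (ii). For $f=\ell|x|$ with $\ell\geq2\epsilon$, all $(\delta,\epsilon)$-stationary points lie in $B(0,2\delta)$. Write $p_k=\Prob(|x^k|\leq2\delta)$. Whenever such a function is admissible, the average of $p_0,\dots,p_{N-1}$ is at least $3/4$.

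First, $\lambda L\leq8\delta$. Otherwise take $\ell=L$ and $|x^0|=3\delta$. The iterates are almost surely nonzero. If $0<|x^k|\leq2\delta$, the conditional mean of $x^{k+1}$ lies outside $B(0,2\delta)$. By symmetry of the noise, $p_{k+1}\leq1-p_k/2$. Since $p_0=0$, the average is at most $2/3$, a contradiction.

Next take $\ell=2\epsilon$ and $|x^0|=\Gamma/(2\epsilon)\geq8\delta$. If $2\epsilon\lambda k\leq|x^0|/2$, then $|x^k|\leq2\delta$ forces the accumulated noise into a ball that misses the origin, so $p_k\leq1/2$. Hence an index $k<N$ with $p_k\geq3/4$ satisfies
\begin{equation}\label{time}
\lambda N>\lambda k>\frac{\Gamma}{8\epsilon^2}\geq\frac{2\delta}{\epsilon}.
\end{equation}
Let $i=\lfloor\delta/(\lambda\epsilon)\rfloor+1$, so that $i\leq k$. The point $x^k$ is within $2\delta$ of $x^{k-i}-\lambda s^{k-i}-\lambda\sigma\sum_{j=k-i}^{k-1}\xi^j$. Among balls of a given radius, the centered one has the largest Gaussian measure. Thus $\Prob(\lambda\sigma\sqrt i\,|\xi|\leq4\delta)\geq3/4$. As $\lambda^2\sigma^2i\geq T\delta/\epsilon$, we get $T\leq C\delta\epsilon/n$.

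Consequently $T+\lambda L^2\leq CL\delta$, and the function of (i) is admissible. This forces $\sigma^2\geq cL^3/\epsilon$. The bound on $N=(\lambda N)\sigma^2/T$ follows from \eqref{time}.
\end{proof}

To obtain exact criticality, we let the parameters vary in stages. Stage $j$ uses constants $\lambda_j,\sigma_j>0$, with $T_j=\lambda_j\sigma_j^2$. Its number of iterations is drawn uniformly from $\{N_j+1,\dots,2N_j\}$, independently of everything else, where $N_j\geq2$. We consider two conditions:
\begin{description}
\item[(S1)] $\inf_j\lambda_jN_j>0$, \ $\sum_j1/N_j<\infty$, \ and \ $\sum_j\big(T_j\log N_j+\lambda_jN_j/\sigma_j^4\big)<\infty$;
\item[(S2)] $N_j=o(\sigma_j^6)$, \ $T_{j+1}\log N_{j+1}=o(T_j)$, \ and \ $T_j^{2n+1}\lambda_jN_j\to\infty$.
\end{description}
Condition \textbf{(S1)} holds for $N_j=2^j$, $\lambda_j=2^{-j}$ and $\sigma_j^2=j$, that is, for steps of order $1/k$ and variances of order $\log k$. Both conditions hold, in every dimension, for $N_j=2^{j^3}$, $\lambda_j=N_j^{-1/2}$ and $T_j=2^{-j^2}$. Neither schedule depends on $f$.

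\begin{theorem}\label{asym}
Let $f$ be locally Lipschitz, let the oracle be unbiased, and assume \textbf{(S1)}. The following hold almost surely on the event that $\{x^k\}$ is bounded.
\begin{description}
\item[\rm(i)] For Algorithm 1, $\{f(x^k)\}$ converges and every accumulation point is Clarke-critical.
\item[\rm(ii)] If \textbf{(S2)} also holds, every accumulation point of Algorithm 1 is a bottom point of $f$ in $\R^n$.
\item[\rm(iii)] If \textbf{(S2)} also holds, then for Algorithm 2, $\{f(x^k)\}$ converges and every accumulation point is a bottom point of $f$ in $\R^n_+$.
\end{description}
In {\rm(ii)} and {\rm(iii)}, the accumulation points satisfy \eqref{dstat} if $f=g-h$, and they are local minimizers on the feasible set if $f$ is semialgebraic.
\end{theorem}
\begin{proof}
In proving (i) and (ii), we allow the oracle to depend on the stage, provided that on bounded sets it is uniformly bounded and has bias $O(\lambda_j)$. This will be used in (iii).

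It suffices to fix an integer $R$ and to argue on the event $\{x^k\}\subset B(0,R)$. Let $\Omega$ be the open ball of radius $R+1$ about the origin. After changing $f$ and the oracle outside $\Omega$, we may assume that $f$ is bounded and $L$-Lipschitz and that the oracle is $L$-bounded. Constants in $O(\cdot)$ may depend on $n$, $R$ and the data. By \textbf{(S1)}, $\sigma_j\to\infty$ and $T_j\to0$. So the bias $O(T_j/\sigma_j^2)$ is eventually less than $L^3/\sigma_j^2$.

Fix deterministic $L_j\geq L$, $\Psi_j$ and $\kappa_j$ that satisfy the hypotheses of Proposition~\ref{key} for large $j$. Apply \eqref{descent} and Markov's inequality, with failure probability $N_j^{-3}$, to each pair of indices $k<l$ of stage $j$, endpoints included. By the Borel--Cantelli lemma, almost surely, for all large $j$ and all such pairs,
\begin{equation}\label{pairs}
f(x^l)-f(x^k)+\lambda_j\sum_{i=k}^{l-1}\Psi_j(x^i)\leq O(T_j\log N_j)+C\lambda_j(l-k)\big(\kappa_j+L_j^6/\sigma_j^4\big).
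\end{equation}
In the same way, the Gaussian tail bound gives
\begin{equation}\label{move}
|x^l-x^k|\leq L\lambda_j(l-k)+O\Big(\sqrt{\lambda_j(l-k)\,T_j\log N_j}\Big).
\end{equation}

Let us prove (i). Take $\Psi_j=0$, $\kappa_j=0$ and $L_j=L$, and put $a_j=T_j\log N_j+\lambda_jN_j/\sigma_j^4$. For large $j$, every $k$ in stage $j$ and every $l\geq k$, \eqref{pairs} gives
\begin{equation}\label{ascent}
f(x^l)\leq f(x^k)+O\Big(\sum_{i\geq j}a_i\Big).
\end{equation}
Hence $f(x^k)$ converges to some $f^*$.

Suppose that an accumulation point $\bar x$ is not Clarke-critical. There are rational $\delta,\epsilon\in(0,1)$ with $\rho_\delta>\epsilon$ on $B(\bar x,\delta)$. By Lemma~\ref{sets}(i), inequality \eqref{pairs} holds, simultaneously for all such rational pairs, with
$$
L_j=\sqrt{\sigma_j},\qquad\Psi_j=\tfrac{\epsilon^2}{16}\mathbf 1_{\{\rho_\delta>\epsilon\}},\qquad\kappa_j=Cn^2T_j^2/\delta^2 .
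$$
Let $t=\frac12\min\{\delta/L,\inf_j\lambda_jN_j\}$. Every late index is an endpoint of a window $[k,l]$ within its stage with $t/2\leq\lambda_j(l-k)\leq t$. By \eqref{move}, the iterates stay in $B(\bar x,\delta)$ on infinitely many of these windows. On them, \eqref{pairs} gives $f(x^l)-f(x^k)\leq-\epsilon^2t/32+o(1)$. This contradicts the convergence of the values.

Let us prove (ii). Denote by $\hat x^j$ the last iterate of stage $j$. By Lemma~\ref{sets}(ii), Proposition~\ref{key} applies for large $j$ with
$$
L_j=\sigma_jN_j^{-1/6},\qquad\Psi_j=\psi_j\mathbf 1_{S_{T_j}},\qquad\psi_j=\min\Big\{\frac{T_j^{2n}}{16C_\Omega},\ \sigma_j^2N_j^{-2/3}\Big\},
$$
and $\kappa_j=\psi_jC_\Omega T_j^{-2n}e^{-2/\sqrt{T_j}}$. Here $L_j\to\infty$ and $\lambda_jN_jL_j^6/\sigma_j^4=T_j$. Use \eqref{descent} with $N=2N_j+1$. As the stage length is uniform and $f$ is bounded, we get
$$
\Prob(\hat x^j\in S_{T_j})\leq\frac{O(1)}{\psi_j\lambda_jN_j}+\frac{C\kappa_j}{\psi_j}.
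$$
By \textbf{(S2)}, both $T_j^{2n}\lambda_jN_j$ and $T_jN_j^{1/3}$ tend to infinity, so the right side tends to zero. Hence, almost surely, $\hat x^j\notin S_{T_j}$ for infinitely many $j$.

Condition \textbf{(S2)} also gives $\sum_{i>j}a_i=o(T_j)$. By \eqref{ascent} and \eqref{move}, all iterates after $\hat x^j$ have values at most $f(\hat x^j)+o(T_j)$, and all later steps have length $o(T_j)$. So, for large $j$, the closure of the polygonal line through these iterates lies in the open set $\Omega_j=\Omega\cap\{f<f(\hat x^j)+T_j\}$.

Let $E\subset B(0,R)\cap\{f\leq f^*\}$ be connected and contain an accumulation point. Then $E$ lies in the connected component of $\Omega_j$ that contains $\hat x^j$, and this component is path-connected. Whenever $\hat x^j\notin S_{T_j}$, it follows that $\inf_Ef\geq f(\hat x^j)-\sqrt{T_j}$. Thus $f=f^*$ on $E$. Since $R$ can be taken arbitrarily large, (ii) is proved.

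Finally, we prove (iii). Let $\Phi(z)=(z_1^2,\dots,z_n^2)/4$ and $z_i^0=2\sqrt{x_i^0}$, and define
$$
z_i^{k+1}=z_i^ke^{-\lambda s_i^k/2}-\lambda\sigma\operatorname{sign}(z_i^k)\,\xi_i^k .
$$
Then $x^k=\Phi(z^k)$, and the vectors $(\operatorname{sign}(z_i^k)\xi_i^k)_i$ are again independent standard Gaussians. So $\{z^k\}$ is a run of Algorithm 1 with the oracle
$$
\tilde s_i=z_i(1-e^{-\lambda s_i/2})/\lambda=z_is_i/2+O(\lambda).
$$
Off the coordinate hyperplanes $\Phi$ is a local diffeomorphism. Therefore, for almost every $z$ in a bounded set, $\tilde s$ has mean $\nabla(f\circ\Phi)(z)+O(\lambda)$. By (i) and (ii), the values converge and all accumulation points of $\{z^k\}$ are bottom points of $f\circ\Phi$.

Each accumulation point of $\{x^k\}$ has the form $\bar x=\Phi(\bar z)$ for such a point $\bar z$. With suitable fixed signs, $x\mapsto(\pm2\sqrt{x_i})_i$ is a continuous right inverse of $\Phi$ on $\R^n_+$ that sends $\bar x$ to $\bar z$. It maps bounded connected sets to bounded connected sets, so $\bar x$ is a bottom point of $f$ in $\R^n_+$. The last assertion of the theorem follows from Remark~\ref{rem1}.
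\end{proof}

\section{Conclusions}\label{sec3}

With enough Gaussian noise, the subgradient method needs neither a smooth $DC$ component, nor weak convexity, nor a Sard condition. For constant parameters and $\sigma/L$ large, its worst-case accuracy on $L$-Lipschitz functions in dimension $n\geq2$ is of order $L^3/\sigma^2$. In the range of Theorem~\ref{lower}(ii), its complexity is $n\Gamma L^3/(\delta\epsilon^4)$ up to a factor $O(\log n)$. This exceeds the bound for the methods with memory in \cite{CMO,ZLJSJ} by a factor $nL/\epsilon$, and our lower bound shows that the loss is inherent in the iteration. The constructions in that bound depend on the parameters, and they control the Lipschitz constant of $f$, not those of its $DC$ components.

For the interior method we have treated only the entropic distance on the orthant, and the result is asymptotic. A polynomial bound for approximate criticality at the boundary, and an extension to the other proximal distances of \cite{AT}, remain to be found.

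\end{document}
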